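\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Large-network inference for continuous-time link-based
network models observed at panel waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single sparse network evolves in continuous time, with Cox-type intensities
that depend on the network itself, and is observed only at a fixed number of
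time points. Limit theory for this design is developed as the number of nodes
grows, without mixing, exchangeability or stationarity assumptions. Under an
identifiability condition, for which primitive criteria are given, the method
of moments is asymptotically normal and the exact maximum likelihood estimator
is $\sqrt n$-consistent, for every spacing of the waves and every strength of
feedback. If the spacing is short or the feedback is weak, the model is locally
asymptotically normal and maximum likelihood is efficient. Some restriction of
this kind is necessary. We give an identifiable one-parameter Markov model in
which the maximum likelihood estimator has no normal limit at any interior
parameter value.
\end{abstract}

\section{Introduction}
This paper is about networks that change continuously but are looked at only a
few times. Friendships in a school begin and end throughout the year, while the
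pupils fill in a questionnaire perhaps twice. Trips or messages occur at all
hours, while the analyst may be given only totals for each period. In both
cases a natural model assigns to every pair of actors a counting process whose
intensity depends on endogenous covariates, such as degrees and common
neighbors.

When all event times are recorded, the likelihood is explicit and the score is
a martingale. With panel data this structure is lost. The order of the changes
is unknown, links may appear and vanish unseen, and the covariates themselves
are unobserved between waves. The likelihood is an integral over all histories
of the whole network that agree with the data. There is one network and the
number of waves is small, so any limit theory must let the number of actors
grow. We ask whether the estimators and standard errors in use for such data
are valid in this limit.

\subsection{Literature Review and Related Work}
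Our starting point is the model of Krei\ss, Mammen and Polonik \cite{KMP},
which builds on \cite{Butts,PW}. They prove asymptotic normality of a local
likelihood estimator in a growing network over a fixed time horizon. Their
theorem needs complete event histories, and it assumes that different pairs are
asymptotically uncorrelated. Further dependence conditions for complete
histories are developed in \cite{Kreiss}. In the analysis of aggregated data in
\cite{KMP} the covariates are held constant within each period. Recent methods
for panel and interval data \cite{JW,PVW} also work with intensities that do
not react to events within a period.

Treating panel waves as snapshots of a continuous-time process goes back to
Holland and Leinhardt \cite{HL}. Early work concentrated on independent pairs
\cite{Wasserman}. For models with feedback, Snijders \cite{S01} developed a
simulation-based method of moments, generalized in \cite{ASS}, and Snijders,
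Koskinen and Schweinberger \cite{SKS} gave an algorithm for the exact maximum
likelihood estimator. See \cite{S06} for link-based versions of the models and
\cite{S17} for a review. Normal approximations for these estimators are
supported by simulations. We know of no earlier proof of their consistency or
asymptotic normality in a single growing network with feedback between waves.

There is limit theory for related problems. Leung and Moon \cite{LM} prove a
central limit theorem for moments of an equilibrium network with subcritical
interactions. Dano, Graham and Sbai Sassi \cite{DGS} treat a discrete-time
network sequence, in which no intermediate states are hidden. For interacting
diffusions, Heidari and Podolskij \cite{HP} point to the high-dimensional
transition density as the obstacle to proving local asymptotic normality under
discrete observation. Preservation of this property under loss of information
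is studied in \cite{LY}. Our short-spacing condition has a counterpart in the
short-time Gibbs property of lattice spin dynamics \cite{LR}.

\subsection{Our Work}
We condition on the initial network and keep the times of the waves fixed.
Weak dependence is derived from the intensities and is not assumed. The results
are as follows.
\begin{enumerate}
\item For every spacing and every strength of feedback, the method of moments
is asymptotically normal with the usual sandwich variance, and the exact
maximum likelihood estimator is $\sqrt n$-consistent
(Theorems~\ref{thm:mom} and \ref{thm:rate}). The identifiability condition
behind these theorems is derived from non-collinearity of the covariates in
Proposition~\ref{prop:id}.
\item If the spacing or the feedback lies below a threshold that does not
depend on $n$, all of classical likelihood theory holds
(Theorem~\ref{thm:lan}).
\item Without such a condition classical likelihood theory is false, even
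though all local statistics of the data are asymptotically normal
(Theorems~\ref{thm:ex1} and \ref{thm:ex2}).
\end{enumerate}

The main step in Theorem~\ref{thm:lan} is a central limit theorem for the
complete-data score \emph{conditionally on the panel}. We draw several hidden
histories given the same data and show that they can be exchanged independently
on small clusters. The difference of two scores is then asymptotically normal,
and Cram\'er's decomposition theorem transfers this to a single score. No
estimate of the transition probabilities is needed. The exchange argument
adapts disagreement percolation \cite{vdB} and the Edwards--Sokal
representation \cite{ES}. These tools do not apply directly, because a hidden
link can join any two actors and degrees are unbounded. We also use Good's
formula for cumulants \cite{Good}, dependency graphs \cite{Janson}, and a
likelihood ratio argument in the style of \cite{IH}.

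The parameter is finite-dimensional and the covariates are bounded. We treat
link-based models, and actor-oriented models are not covered.
Section~\ref{sec:model} contains the model and the positive results,
Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:proofs} the
proofs.

\section{Link-based dynamic models with panel observations}\label{sec:model}
\subsection{The model}
Let $V_n=\{1,\dots,n\}$. The letters $e,f$ denote unordered pairs of actors,
and $f\sim e$ means $f\cap e\ne\emptyset$, which includes $f=e$. The counting
processes $N_e$ on $[0,T]$ have intensities
\begin{equation}\label{eq:model}
\lambda_e(\theta,t)=b_e(t)\,C_e(t)\exp\big(\theta^TX_e(t)\big),
\qquad \theta\in\Theta\subset\IR^q .
\end{equation}
Here $b_e\ge0$ is a known offset, $C_e\in\{0,1\}$ is a selector and $X_e$ is a
covariate vector. All three are known predictable functionals, defined for
every history. They may depend on $n$, on exogenous attributes and on the
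initial network $Z(0)$, which we regard as deterministic.

For link data an event switches the link, so that
$Z_e(t)=Z_e(0)+N_e(t)\bmod 2$. Multiplying covariates by $Z_e(t-)$ and by
$1-Z_e(t-)$ gives separate parameters for deletion and formation. Multiplying
them by finitely many functions of $t$ gives time-varying effects.

The waves $0=t_0<t_1<\dots<t_{\bar k}=T$ are fixed. We observe $Y=(Y_e)$, where
$Y_e$ is a given function of $(N_e(t_1),\dots,N_e(t_{\bar k}))$. This covers
snapshots, aggregated counts and pairs that are missing by design. We speak of
a \emph{Markov panel} if $Y_e=(Z_e(t_1),\dots,Z_e(t_{\bar k}))$ and
$b_e,C_e,X_e$ depend on the past only through $Z(t-)$.

\subsection{Estimation}
Let $p_\theta(y)=\IP_\theta(Y=y)$ and $\ell_n(\theta)=\log p_\theta(Y)$. The
maximum likelihood estimator $\hat\theta_n$ is any measurable maximizer of
$\ell_n$ over $\Theta$. With $\theta_0$ the true parameter, put
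\[
S_n=n^{-1/2}\partial_\theta\ell_n(\theta_0),\qquad
I_n(\theta)=n^{-1}\Var_\theta\big(\partial_\theta\ell_n(\theta)\big),\qquad
I_n=I_n(\theta_0).
\]

A \emph{local statistic} is a vector $F=\sum_eF_e$ of fixed dimension such that
$F_e$ is a function of $(Y_f:f\sim e)$, vanishes if $N_e(T)=0$, and satisfies
$\|F_e\|\le c\,(\sum_{f\sim e}N_f(T))^p$ for constants $c,p$. For bounded
initial degrees, the changes between waves in the numbers of links, $k$-stars
and triangles are examples. To see this, switch the changed pairs one at a time
in a fixed order. Put
\[
g_n(\theta)=n^{-1}\IE_\theta F,\qquad D_n(\theta)=\partial_\theta g_n(\theta),
\qquad \Sigma_n(\theta)=n^{-1}\Var_\theta F .
\]
The moment estimator $\tilde\theta_n$ is any measurable minimizer of
$\|F/n-g_n(\theta)\|$ over $\Theta$.

\subsection{Assumptions}
No constant below depends on $n$.

{\bf (A1) Sparsity}\\
{\em The offset $b_e$ depends on the history of $N_e$ only. There are weights
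$w_e\ge0$ and a constant $W$ such that $\sum_{e\ni i}w_e\le W$ for all $i$,
$b_e(t)\le w_e$ if $N_e(t-)=0$, and $b_e(t)\le W$ always.}

Strangers may have weight $1/n$, while classmates or initially linked pairs
have weight of order one. Any summable function of distance is also allowed.
Once formed, a link may be deleted at a rate of order one.

{\bf (A2) Local Covariates}\\
{\em The set $\Theta$ is compact and convex. The functionals $C_e$ and $X_e$
depend only on the histories of $N_f$, $f\sim e$, and $\|X_e\|\le B$.}

This is the neighborhood structure of Markov graphs \cite{FS}. It admits
bounded functions of degrees, of common neighbors, of past activity and of the
ages of links.

{\bf (A3) Identifiability}\\
{\em The point $\theta_0$ is interior to $\Theta$. There are a local statistic
$F$ and $c_0>0$ such that
$\|g_n(\theta)-g_n(\theta_0)\|\ge c_0\|\theta-\theta_0\|$ for all
$\theta\in\Theta$ and all large $n$.}

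This is the usual condition for moment estimators. Primitive criteria are given
in Proposition~\ref{prop:id}.

The last assumption is used only in Theorem~\ref{thm:lan}. Let $\kappa$ be the
supremum, over $n$, $e$, $t$ and all histories, of the change in
$\theta_0^TX_e(t)$ that can be caused by altering the histories of pairs other
than $e$. Thus $\kappa\le2B\|\theta_0\|$. Let $\Delta=\max_k(t_k-t_{k-1})$ for
a Markov panel, and $\Delta=T$ otherwise. Put
\begin{equation}\label{eq:const}
\Omega=2We^{B\max_\Theta\|\theta\|},\qquad \nu=\Omega(1+\Omega T),\qquad
a(u,\delta)=\exp\big(u+\Omega\delta(e^u-1)\big).
\end{equation}

{\bf (A4) Short Spacing or Weak Feedback}\\
{\em We have $C_e\equiv1$ and, with $a=a(4+4\kappa,\Delta)$,}
\[
\rho:=20\sqrt{2\kappa}\;a^2\,\nu\Delta\,\exp(\Omega\Delta+a\nu\Delta)<1 .
\]

A selector that depends only on the pair's own history can be absorbed in
$b_e$. The inequality holds for any $\kappa$ if $\Delta$ is below a positive
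threshold, and for any $\Delta$ if $\kappa$ is below a positive threshold. In
the second case every actor may change many links between waves. The formula
for $\rho$ is conservative and is not intended for numerical use.

\subsection{The main asymptotic results}

\begin{theorem}\label{thm:mom}
Assume (A1)--(A3). Put
$\Xi_n(\theta)=(D_n^TD_n)^{-1}D_n^T\Sigma_nD_n(D_n^TD_n)^{-1}$, with all
matrices evaluated at $\theta$. The eigenvalues of $\Xi_n(\theta_0)$ stay away
from $0$ and $\infty$, and
\[
\Xi_n(\theta_0)^{-1/2}\sqrt n\,(\tilde\theta_n-\theta_0)
\overset{\mathcal D}{\to}N(0,\Id),\qquad
\Xi_n(\tilde\theta_n)-\Xi_n(\theta_0)\overset{\IP}{\to}0 .
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume (A1)--(A3). For every $p>0$, the quantity
$\limsup_n\IE\|\sqrt n(\hat\theta_n-\theta_0)\|^p$ has a finite bound that
depends only on $p$, $T$, $\Theta$ and the constants in the assumptions.
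\end{theorem}

\begin{theorem}\label{thm:lan}
Assume (A1)--(A4). The eigenvalues of $I_n$ stay away from $0$ and $\infty$,
$I_n^{-1/2}S_n\overset{\mathcal D}{\to}N(0,\Id)$, and for every $R>0$
\begin{equation}\label{eq:lan}
\sup_{\|h\|\le R}\Big|\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)
-h^TS_n+\tfrac12h^TI_nh\Big|\overset{\IP}{\to}0 .
\end{equation}
Moreover $I_n(\hat\theta_n)-I_n\overset{\IP}{\to}0$ and
\[
\sqrt n(\hat\theta_n-\theta_0)=I_n^{-1}S_n+o_P(1),\qquad
2\big(\ell_n(\hat\theta_n)-\ell_n(\theta_0)\big)
\overset{\mathcal D}{\to}\chi^2_q .
\]
\end{theorem}

Under (A4), therefore, $\hat\theta_n$ is asymptotically normal and efficient in
the sense of H\'ajek and Le Cam. Wald and likelihood ratio confidence sets have
their nominal asymptotic level.

\begin{proposition}\label{prop:id}
Assume (A1) and (A2), and let $Y_e$ determine $Z_e(t_1)$. Suppose that on
$(0,t_1]$ the processes $b_eC_e$ and $X_e$ keep constant values $b_e^0$ and
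$X_e^0$ until the first event on a pair $f\sim e$. Suppose that
$n^{-1}\sum_eb_e^0X_e^0X_e^{0T}\succeq\sigma\,\Id$ for some $\sigma>0$. Take
$F=\sum_eX_e^0\,\Ind(Z_e(t_1)\ne Z_e(0))$.
\begin{enumerate}
\item There is $t^*>0$, depending only on $W,B,\Theta,\sigma$, such that (A3)
holds at every interior $\theta_0$ if $t_1\le t^*$. The later waves are
arbitrary.
\item Let $t_1$ be arbitrary. Suppose that the model has an intercept, that is,
$v^TX_e\equiv1$ for some fixed vector $v$, and that $g_n$ converges pointwise
on $\Theta$. Then for Lebesgue-almost every $\theta_0$, (A3) holds with
$\Theta$ replaced by a ball around $\theta_0$.
\end{enumerate}
\end{proposition}

The constancy condition is automatic for time-homogeneous Markov models. The
convergence of $g_n$ always holds along a subsequence, by
Lemma~\ref{lem:local} below.

\section{Two models in which likelihood theory fails}\label{sec:ex}
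Neither part of (A4) can simply be omitted. Both examples have $K$ layers of
$m$ actors, arranged in a ring. A \emph{ring pair} joins layers $k$ and $k+1$
modulo $K$. Each actor in the ring also has a partner of its own outside the
ring, and the two form a \emph{private pair}. The initial network is empty and
only $Z(T)$ is observed. Transitions that are not listed have intensity zero.

\subsection{A Markov model with endogenous selectors}
Let $T=3\tau>0$ be arbitrary and let $\Theta$ be a compact interval. Let $K$ be
even, with $K/m\to\gamma^2\in(0,\infty)$ as $m\to\infty$, and put
$\sigma_k=(-1)^k$. Thus $n=2Km$.
\begin{enumerate}
\item On $(0,\tau]$, each link between layers $k$ and $k+1$ forms at rate
$m^{-1}e^{\sigma_k\theta}$.
\item On $(\tau,2\tau]$, a ring actor with exactly one link forms its private
link at rate $1$.
\item On $(2\tau,T]$, a ring link is deleted at rate $1$ if both of its ends
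have private links.
\end{enumerate}

\begin{theorem}\label{thm:ex1}
This Markov panel satisfies (A1)--(A3) at every interior $\theta_0$, but
\eqref{eq:lan} fails at every such point. If $\gamma$ is large enough, then for
every interior $\theta_0$ no subsequence of $\sqrt n(\hat\theta_n-\theta_0)$
has a normal limit.
\end{theorem}

The data show who has lost a link, but not to whom. They determine the
alternating sum of the numbers of lost links modulo $K$, and $K$ is of the same
order as the standard deviation of this sum. The limiting likelihood ratio is
therefore a Gaussian one multiplied by a theta function, see \eqref{eq:theta}.
Theorems~\ref{thm:mom} and \ref{thm:rate} still apply to this model.

\subsection{A model without selectors}
Let $T=2$ and $K=m$, and let $\Theta$ be a disc contained in
$\{\theta\in\IR^2:1\le\|\theta\|\le2\}$. On $(0,1]$ private links form at rate
$1$. If that of actor $i$ forms at time $s$, we call $i$ \emph{marked} and put
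$\varphi_i=2\pi(1-e^{-s})/(1-e^{-1})$. On $(1,2]$ the link between $i$ in layer
$k$ and $j$ in layer $k+1$ forms at rate $(d/m)\exp(\theta^TX_{ij})$, where
\[
X_{ij}=\big(\cos(\varphi_j-\varphi_i),\ \sin(\varphi_j-\varphi_i)\big)^T
\]
if both are marked, and $X_{ij}=0$ otherwise. We add $2m^2$ disjoint pairs of
new actors. Half of these pairs link at rate $e^{\theta_1}$ and half at rate
$e^{\theta_2}$. Thus $n=6m^2$.

\begin{theorem}\label{thm:ex2}
This model satisfies (A1)--(A3) at every interior $\theta_0$, with
$C_e\equiv1$ and $\kappa\le4$. If the constant $d$ is large enough,
\eqref{eq:lan} fails at every such point.
\end{theorem}

These covariates have memory. We do not know whether $\rho<1$ can be omitted
for Markov panels with $C_e\equiv1$.

\section{Proofs}\label{sec:proofs}
The letter $c$ denotes constants that may change from line to line and do not
depend on $n$ or on $\theta\in\Theta$. Assumptions (A1) and (A2) are in force
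throughout.

\subsection{Construction from independent inputs}
Put $\omega_e=\Omega w_e/W$ and $\nu_e=\omega_e(1+\Omega T)$, so that
$\sum_{e\ni i}\nu_e\le\nu$. Each pair $e$ receives an independent
\emph{input}. It consists of a point process of \emph{slots} on $(0,T]$, with
rate $\omega_e$ up to the first slot and rate $\Omega$ afterwards, and of a
uniform variable for each slot. We go through all slots in time order. A slot
on $e$ at time $t$ is accepted as an event with probability
$\lambda_e(\theta,t)$ divided by the current slot rate. This probability is at
most $1/2$, and the accepted slots have the law \eqref{eq:model}. The law of
the inputs does not involve $\theta$.

The \emph{record} $x_e$ lists the slots on $e$ and the decisions taken there.
Let $\pi_s(\theta)$ be the conditional probability of the decision recorded at
slot $s$. The log-likelihood of $x=(x_e)$ is
$\ell^c(\theta)=\sum_s\log\pi_s(\theta)$. The first three derivatives of each
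summand are bounded by $c$.

Let $\xi_e$ be the number of slots on $e$. For $A\subset V_n$, let $\xi(A)$ be
the number of slots on pairs that meet $A$. The mean intensity of slots on $e$
is at most $\omega_e+\Omega\omega_eT=\nu_e$. If slots are counted in an interval
of length at most $\delta$, conditioning on the first one gives, for $u\ge0$,
\begin{equation}\label{eq:mgf}
\IE\big[e^{u\xi_e};\xi_e\ge1\big]\le a(u,\delta)\nu_e\delta,\qquad
\IE e^{u\xi_e}\le\exp\big((a(u,\delta)-1)\nu_e\delta\big).
\end{equation}
There are at most $4^{k-1}$ rooted plane trees with $k$ vertices. Hence, summing
over trees $\mathcal T$ in $V_n$ with $k$ vertices that contain a given actor,
\begin{equation}\label{eq:trees}
\sum_{\mathcal T}\prod_{e\in\mathcal T}\nu_e\le(4\nu)^{k-1}.
\end{equation}

The \emph{slot graph} consists of the pairs with $\xi_e\ge1$. Let $A_i^+$ be the
set of actors that can be reached from $i$ along slots with increasing times.
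Let $A_i^-$ be the set of actors from which $i$ can be reached in this way.
Both sets contain $i$. By (A2), influence travels only along time-ordered
chains of slots on intersecting pairs. This has two consequences.
\begin{enumerate}
\item[(D1)] The slots on pairs containing $i$, and all slots that can influence
them, lie on pairs inside $A_i^-$.
\item[(D2)] Changing the input of $f=\{i,j\}$ alters records only on pairs
inside $A_i^+\cup A_j^+$, where these sets may be computed without the slots
of $f$.
\end{enumerate}
Let $\bar A_i$ consist of $A_i^+\cup A_i^-$ and its neighbors in the slot graph,
and put $R_i=1+\xi(\bar A_i)$.

\begin{lemma}\label{lem:R}
We have $\IP(R_i>y)\le ce^{-y/c}$, where $c$ depends only on an upper bound for
$\Omega T$. The same holds for the superposition of a fixed number of
independent copies of the slots, with $c$ depending also on that number.
\end{lemma}

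\begin{proof}
Grow $A_i^+$ forward in time, watching only pairs with exactly one end in the
current set. All that is known about such a pair $e$ is that it has had no slot
since that end was reached. This event has probability at least
$e^{-\Omega T}$, so the conditional intensity of a slot on $e$ is at most
$\nu_ee^{\Omega T}$. Thus $|A_i^+|$ is dominated by a Yule process of rate
$\nu e^{\Omega T}$ at time $T$, which is geometric. The same argument in
reversed time applies to $A_i^-$.

A connected set has a spanning tree. By \eqref{eq:mgf} and \eqref{eq:trees},
the sum of $e^{\xi(A)}$ over connected sets $A\ni i$ of size $k$ therefore has
mean at most $c_1^k$, for a constant $c_1$. For any random connected set
$A\ni i$ it follows that
\[
\IP(\xi(A)>y)\le\IP(|A|>\varepsilon y)+e^{-y}\sum_{k\le\varepsilon y}c_1^k .
\]
Taking $\varepsilon$ small, we see that $\xi(A)$ has an exponential tail if
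$|A|$ has one. Apply this first to $A=A_i^+\cup A_i^-$ and then to $\bar A_i$,
whose size is at most $|A|+\xi(A)$. Superposition changes only the constants.
\end{proof}

In the proofs we use the term local statistic in a wider sense: $F_e$ is a
function of $(x_f:f\sim e)$, vanishes if $\xi_e=0$, and is bounded by
$c\,\xi(e)^p$. This includes the first two derivatives of $\ell^c$.

\begin{lemma}\label{lem:local}
Let $F$ be a real local statistic. Uniformly in $\theta\in\Theta$,
\[
\Var_\theta F\le cn,\qquad |\cum_k(F)|\le c_kn(1+\log n)^{c_k}\quad(k\ge3).
\]
Moreover $g_n$ extends holomorphically to a complex $\varepsilon$-neighborhood
of $\Theta$, where $|g_n|\le c$. The number $\varepsilon$ does not depend on $n$.
\end{lemma}

In particular $(F-\IE_\theta F)/\sqrt n$ has bounded moments of all orders, and
all its limit laws are normal. By Cauchy's estimates, the derivatives of $g_n$
of any fixed order are bounded on $\Theta$.

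\begin{proof}
Replace the input of $f=\{i,j\}$ by an independent copy with $\tilde\xi_f$
slots. Let $R_i'\le R_i$ and $R_j'\le R_j$ be computed without $f$. They are
independent of both inputs of $f$. By (D2), $F$ changes by at most
\[
c\,(R_i'+R_j'+\xi_f+\tilde\xi_f)^{p+1}\,\Ind(\xi_f+\tilde\xi_f\ge1).
\]
The second moment of this bound is at most $c\nu_f$. The Efron--Stein
inequality gives $\Var_\theta F\le cn$.

Take $k$ independent copies of the system, let $\zeta$ be a primitive $k$-th
root of unity, and put $G_e=\sum_{r=1}^k\zeta^rF_e^{(r)}$. The $j$-th cumulant
of $\sum_eG_e$ is $\cum_j(F)\sum_r\zeta^{rj}$, which vanishes for $j<k$. This
gives Good's formula
\[
k\cum_k(F)=\sum_{e_1,\dots,e_k}\IE\big[G_{e_1}\cdots G_{e_k}\big].
\]
Condition on the superposed slots, and use them to define $A_i^\pm$ and
$R=\max_iR_i$. For a pair $e=\{i,j\}$ with a slot, let $P_e$ be the set of pairs
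with slots inside $A_i^-\cup A_j^-$. By (D1), $G_e$ is determined by the inputs
on $P_e$. Suppose that $P_{e_1},\dots,P_{e_k}$ split into two nonempty groups
with no pair in common. Permute the copies cyclically on the pairs of one
group. This preserves the conditional law and multiplies the product by a root
of unity other than $1$. So the conditional mean of the product is zero.

We count the other tuples. We have $|P_e|\le2R$. If a pair with end $v$ belongs
to $P_e$, then $e$ meets $A_v^+$, so each pair belongs to at most $R$ of the sets
$P_e$. Hence at most $c_knR^{2k-1}$ tuples remain. Each contributes at most
$c_kR^{pk}$, and Lemma~\ref{lem:R} gives the cumulant bound.

Return to a single copy. Given the slots, the mean of $F_e$ is a finite sum over
the decisions at no more than $R_i+R_j$ slots, weighted by the product of their
$\pi_s(\theta)$. For complex $\theta$ within $\varepsilon$ of $\Theta$, the
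moduli of the two values of $\pi_s$ add up to at most $1+c\varepsilon$. Assign
each pair to an end with the larger $R_i$. Then
\[
|g_n(\theta)|\le\frac cn\sum_i\IE\big[R_i^{p+1}e^{2c\varepsilon R_i}\big],
\]
which is bounded for small $\varepsilon$. The same domination gives holomorphy.
\end{proof}

\begin{lemma}\label{lem:complete}
Fix $\theta\in\Theta$ and $R>0$. Let $M=n^{-1/2}\partial_\theta\ell^c(\theta)$,
$\Gamma_n=\Var_\theta M$ and
$L^c(h)=\exp(\ell^c(\theta+h/\sqrt n)-\ell^c(\theta))$, for $\|h\|\le R$ with
$\theta+h/\sqrt n\in\Theta$. Under $\IP_\theta$, the variables $e^{\|M\|}$ and
$\sup_hL^c(h)$ have bounded moments of all orders, and
\[
\IE_\theta\sup_h\big|L^c(h)-\exp(h^TM-\tfrac12h^T\Gamma_nh)\big|\to0 ,
\]
uniformly in $\theta$. The same holds if $\ell^c$ includes only the slots in a
given time interval.
\end{lemma}

\begin{proof}
Given the slots, $\sqrt nM$ is a sum of at most $\xi(V_n)$ bounded martingale
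differences. By Hoeffding's lemma,
$\IE e^{h^TM}\le\IE\exp(c\|h\|^2\xi(V_n)/n)$. This is bounded by \eqref{eq:mgf},
because $a(u,T)-1=O(u)$ as $u\to0$. Taylor's formula gives
$\log L^c(h)\le R\|M\|+cR^2\xi(V_n)/n$, which proves the moment bounds. By
Lemma~\ref{lem:local}, $n^{-1}\partial_\theta^2\ell^c(\theta)=-\Gamma_n+o_P(1)$.
The third derivatives are bounded by $c\,\xi(V_n)$. This gives the expansion in
probability, and the moment bounds give it in $L^1$.
\end{proof}

The likelihood ratio of $Y$ is $\IE_\theta[L^c(h)\mid Y]$. Its supremum over
$h$ therefore has the same moment bounds.

\subsection{Proofs of Theorems~\ref{thm:mom} and \ref{thm:rate} and of
Proposition~\ref{prop:id}}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
By (A3) and Lemma~\ref{lem:local},
\[
c_0\|\tilde\theta_n-\theta_0\|\le2\|F/n-g_n(\theta_0)\|=O_P(n^{-1/2}).
\]
Also $\|D_nv\|\ge c_0\|v\|$ at $\theta_0$. With probability tending to one,
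$D_n(\tilde\theta_n)^T(F/n-g_n(\tilde\theta_n))=0$. Since $g_n$ has bounded
second derivatives,
\[
\sqrt n(\tilde\theta_n-\theta_0)
=(D_n^TD_n)^{-1}D_n^T\,\frac{F-\IE F}{\sqrt n}+o_P(1).
\]
The leading term has the bounded variance $\Xi_n(\theta_0)$ and only normal
limit laws. Its covariance with $M$ is $\Id$, because $D_n=\Cov(F/\sqrt n,M)$.
As $\Gamma_n$ is bounded, the Cauchy--Schwarz inequality bounds
$\Xi_n(\theta_0)$ from below. Finally, the derivatives of $n\Sigma_n(\theta)$
are joint cumulants of two components of $F$ and one of
$\partial_\theta\ell^c(\theta)$. By polarization and Lemma~\ref{lem:local},
$\Sigma_n$ has Lipschitz constant $O(\log^cn)$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $R\ge1$ and $p>2q$. The event
$\mathcal A=\{\|F/n-g_n(\theta_0)\|\le c_0R/(2\sqrt n)\}$ satisfies
$\IP_{\theta_0}(\mathcal A^c)\le cR^{-p}$. Cut the set
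$\{\theta\in\Theta:\sqrt n\|\theta-\theta_0\|\ge R\}$ into cells by a grid of
mesh $n^{-1/2}$. Pick a point $\theta_j=\theta_0+h_j/\sqrt n$ in the $j$-th
cell. By (A3), on $\mathcal A$ we have
$\|F/n-g_n(\theta_j)\|\ge c_0\|h_j\|/(2\sqrt n)$. Hence
$\IP_{\theta_j}(\mathcal A)\le c\|h_j\|^{-p}$. With suprema taken over the cell,
Lemma~\ref{lem:complete} and the Cauchy--Schwarz inequality give
\[
\IE_{\theta_0}\Big[\Ind_{\mathcal A}\sup_\theta
\frac{p_\theta(Y)}{p_{\theta_0}(Y)}\Big]
=\IE_{\theta_j}\Big[\Ind_{\mathcal A}\sup_\theta
\frac{p_\theta(Y)}{p_{\theta_j}(Y)}\Big]\le c\|h_j\|^{-p/2}.
\]
The supremum on the left is at least $1$ if the cell contains $\hat\theta_n$.
Summing over the cells gives
$\IP(\sqrt n\|\hat\theta_n-\theta_0\|\ge R)\le cR^{-p}+cR^{q-p/2}$. Since $p$
is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Only slots in $(0,t_1]$ matter. Suppose that $\delta=\Omega t_1\le1$. Call $e$
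\emph{solitary} if it has exactly one slot and no other $f\sim e$ has any. This
has probability $\omega_et_1(1+O(\delta))$. The link then changes with
probability $b_e^0\exp(\theta^TX_e^0)/\omega_e$.

For any other pair $e=\{i,j\}$ with a slot, the probability of a change given
the slots has gradient at most $c(R_i+R_j)$, by (D1). The event $\mathcal B_i$
that $i$ belongs to such a pair has probability at most $3\delta^2$. These pairs
contribute to $D_n$ at most
$cn^{-1}\sum_i\IE[R_i^2\Ind_{\mathcal B_i}]\le c\delta^{3/2}$, by H\"older's
inequality. Thus, uniformly on $\Theta$,
\begin{equation}\label{eq:jac}
D_n(\theta)=\frac{t_1}n\sum_eb_e^0e^{\theta^TX_e^0}X_e^0X_e^{0T}
+O(\delta^{3/2}).
\end{equation}
For small $t_1$ the symmetric part of $D_n$ is uniformly positive definite.
Integration along segments in $\Theta$ proves the first claim.

Replacing $\theta$ by $\theta-sv$ has the same effect as multiplying $b_e$,
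$w_e$ and $W$ by $e^{-s}$. The main term in \eqref{eq:jac} is then of order
$e^{-s}$, and the error is $O(e^{-3s/2})$. So there is a point
$\theta^*\in\IR^q$ with $\inf_n|\det D_n(\theta^*)|>0$. Apply
Lemma~\ref{lem:local} to a ball containing $\Theta$ and $\theta^*$. By Vitali's
theorem, $g_n$ converges locally uniformly on a connected complex neighborhood
of this ball to a holomorphic function $g$. The function
$\det\partial_\theta g$ is analytic and does not vanish at $\theta^*$, so its
real zeros form a null set. At any other interior point $\theta_0$, the
convergence of $D_n(\theta_0)$ and the bound on the second derivatives of $g_n$
give (A3) on a ball.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lan}}
We work under $\theta_0$ and treat one \emph{period} $(t',t'']$ at a time. For a
Markov panel the periods lie between consecutive waves, and $U_e$ consists of
the record of $e$ up to $t'$ together with $Z_e(t'')$. Otherwise there is the
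single period $(0,T]$, and $U_e=Y_e$. Put $U=(U_e)$. In this subsection
$\xi_e$, $\xi(A)$, $L^c$, $M$ and $\Gamma_n$ refer to the slots of the period.
We have
\begin{equation}\label{eq:prod}
\frac{p_{\theta_0+h/\sqrt n}(Y)}{p_{\theta_0}(Y)}
=\prod_{\text{periods}}\IE\big[L^c(h)\mid U\big].
\end{equation}
For a Markov panel this holds because each factor is the ratio of the
transition probabilities from $Z(t')$ to $Z(t'')$. The theorem rests on the
following result.

\begin{proposition}\label{prop:cclt}
Assume (A4). Put $S=\IE[M\mid U]$ and $\Lambda_n=\IE\Var(M\mid U)$. Then,
uniformly for $h$ in bounded sets,
\[
\IE\big[e^{h^T(M-S)}\mid U\big]-e^{h^T\Lambda_nh/2}\overset{\IP}{\to}0 .
\]
\end{proposition}

\paragraph{The conditional law.}
For a slot $s$ on $e$, let $\pi_s^0$ be the value that $\pi_s$ would take if no
other pair had ever had an event. Put $r_s=\pi_s/\pi_s^0$. Acceptance
probabilities are at most $1/2$, and $|d\log(1-\pi)/d\log\pi|\le1$ in this range.
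Hence altering other pairs changes $r_s$ by at most a factor $e^\kappa$, and
$e^{-\kappa}\le r_s\le e^\kappa$.

Let $Q_e$ be the law of the record of $e$ in the period, given its earlier
record, when decisions are taken with the probabilities $\pi^0_s$. It depends on
$U$ only through $U_e$. Given $U$, the records in the period have a law
proportional to
\begin{equation}\label{eq:post}
\prod_sr_s(x)\ \prod_e\Ind(x_e\text{ agrees with }U_e)\,Q_e(dx_e).
\end{equation}
Given $x$, we \emph{flag} each slot independently with probability
$1-e^{-\kappa}/r_s\le2\kappa$. In the joint law of records and flags, the factor
$r_s$ in \eqref{eq:post} becomes $r_s-e^{-\kappa}$ for a flagged slot. For an
unflagged slot it becomes the constant $e^{-\kappa}$.

\paragraph{Replicas and clusters.}
Let $(U,\tilde U)$ be any coupling of two copies of $U$. Given both, draw
independent flagged records $x^1,x^2$ from the conditional law given $U$, and
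$x^3,x^4$ from the conditional law given $\tilde U$. Each of these four
\emph{replicas} has the unconditional law of $x$.

A pair is \emph{exceptional} if $U_e\ne\tilde U_e$. It is \emph{occupied} if it
is exceptional or has a slot in the period in some replica. An actor is
\emph{hot} if it belongs to a pair that has a flagged slot in some replica. Join
two occupied pairs if they share a hot actor, and call the resulting components
\emph{clusters}.

Fix a set $P$ of non-exceptional pairs, and exchange $(x^1_e,x^2_e)$ with
$(x^3_e,x^4_e)$, flags included, for all $e\in P$. This preserves the product
measure in \eqref{eq:post} and does not change the clusters. If $P$ is a union
of clusters, it also preserves the product of the weights over the four
replicas. Indeed, the weight of a flagged slot on $e$ involves only pairs
$f\sim e$. The occupied ones lie in the cluster of $e$, and the others have the
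same record in all replicas.

Let $\mathcal O$ be the $\sigma$-field generated by $(U,\tilde U)$ and by the
orbit of the replicas under these exchanges. We have shown that, \emph{given
$\mathcal O$, the replicas are obtained from a fixed configuration by tossing
an independent fair coin for each cluster without exceptional pairs, and
exchanging on the clusters that show heads.}

\begin{lemma}\label{lem:perc}
Consider the graph on the hot actors whose edges are the occupied,
non-exceptional pairs. For every coupling, a given actor lies in a component
with at least $k$ actors with probability at most $c\rho^{k-1}$.
\end{lemma}

\begin{proof}
If $\kappa=0$ there are no flags, so let $\kappa>0$. Fix a tree $\mathcal T$
with vertex set $A$, $|A|=k$. If all of $A$ is hot, then at least $k/2$ of the
$\sum_r\xi^r(A)$ slots that meet $A$ in the four replicas are flagged. Apply
Chernoff's bound with base $1+1/(2\kappa)$. Given the records, this event has
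probability at most
\begin{equation}\label{eq:hot}
(2\kappa)^{k/2}\exp\Big(\sum_{r=1}^4\xi^r(A)\Big).
\end{equation}

Call $e$ \emph{visible} if a record without slots in the period does not agree
with $U_e$. Let $P\subset\mathcal T$ be a set of pairs that are not visible, and
let $x^P$ be $x$ with all slots of the period removed from these pairs. If $x$
agrees with $U$, so does $x^P$. Only factors of slots meeting $A$ are affected,
so $\prod_sr_s(x)\le e^{\kappa\xi(A)}\prod_sr_s(x^P)$. We integrate out $x_e$,
$e\in P$, in \eqref{eq:post} and compare with the mass of the configurations
that have no slots on $P$. This gives
\begin{equation}\label{eq:remove}
\IE\Big[e^{\xi(A)}\prod_{e\in P}\Ind(\xi_e\ge1)\,\Big|\,U\Big]
\le\IE\big[e^{(1+\kappa)\xi(A)}\mid U\big]\prod_{e\in P}\beta_e ,
\end{equation}
where
\[
\beta_e=\frac{Q_e[e^{(1+\kappa)\xi_e};\xi_e\ge1]}{Q_e(\xi_e=0)}
\le ae^{\Omega\Delta}\mu_e .
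\]
Here $a$ is as in (A4), and $\mu_e$ is $\Delta$ times the slot rate of $e$ at
the start of the period. Note that $\IE\mu_e\le\nu_e\Delta$.

If the edges of $\mathcal T$ are occupied and non-exceptional, they can be split
into sets $P_0,\dots,P_4$ as follows. The pairs in $P_0$ are visible. For
$r\ge1$, the pairs in $P_r$ are not visible and have a slot in replica $r$. Fix
such a split and put
\[
H(U)=\prod_{e\in P_0}\Ind(e\text{ visible})
\prod_{e\in\mathcal T\setminus P_0}\beta_e .
\]
If $\mathcal T$ has no exceptional pair, then $H(U)=H(\tilde U)$. Write
$U^1=U^2=U$ and $U^3=U^4=\tilde U$. By \eqref{eq:remove} and the inequalities of
H\"older and Jensen, the mean of $\exp(\sum_r\xi^r(A))$ on the event described
by the split is at most
\[
\IE\prod_{r=1}^4\Big(H(U^r)^{1/4}\,
\IE\big[e^{(1+\kappa)\xi^r(A)}\mid U^r\big]\Big)
\le\IE\big[H(U)e^{(4+4\kappa)\xi(A)}\big].
\]
The right side is an unconditional expectation. A visible pair has a slot, and
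slots on different pairs are independent. By \eqref{eq:mgf}, a pair in $P_0$
therefore contributes at most the factor $a\nu_e\Delta$. Any other pair of
$\mathcal T$ contributes at most $a^2e^{\Omega\Delta}\nu_e\Delta$. The remaining
pairs that meet $A$ together contribute at most $e^{ka\nu\Delta}$. Summing over
the splits and using \eqref{eq:hot}, we find that $\mathcal T$ belongs to the
graph with probability at most
\[
\big(\sqrt{2\kappa}\,e^{a\nu\Delta}\big)^k
\prod_{e\in\mathcal T}5a^2e^{\Omega\Delta}\nu_e\Delta .
\]
Now sum over $\mathcal T$ by \eqref{eq:trees}.
\end{proof}

We use an elementary bound, cf.\ \cite{Janson}. Suppose that a sum has at most
$k_1$ terms, each bounded by $k_2$. Suppose that each term is a function of
independent coins and shares coins with at most $k_3\ge1$ terms. Joint cumulants
vanish when the terms split into independent groups. Hence
\begin{equation}\label{eq:dep}
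|\cum_j(\text{sum})|\le c_j\,k_1k_2^jk_3^{j-1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cclt}]
\emph{Step 1: two replicas.}
Define clusters from $x^1,x^2$ alone, with no exceptional pairs, and call them
$2$-clusters. Each is contained in a cluster. As above, given the corresponding
orbit $\sigma$-field $\mathcal O_2$, which contains $\sigma(U)$, the replicas
$x^1$ and $x^2$ are exchanged by independent fair coins on the $2$-clusters.

Fix $z\in\IR^q$ and write
\[
\sqrt n\,z^T\big(M(x^1)-M(x^2)\big)=\sum_eG_e ,
\]
where $G_e$ collects the slots on $e$, and $e$ runs over the pairs with slots in
$x^1$ or $x^2$. The term $G_e$ depends on the coins of those $2$-clusters that
contain some $f\sim e$. Write $e\leftrightarrow f$ if these sets of coins for
$e$ and for $f$ intersect. Reversing all coins changes the sign of $G_e$, so
$\IE[G_e\mid\mathcal O_2]=0$. With
\[
\Psi(x^1,x^2)=\frac1n\sum_e\Psi_e(x^1,x^2),\qquad
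\Psi_e=G_e\sum_{f\leftrightarrow e}G_f ,
\]
we get
\begin{equation}\label{eq:psi}
\Var\Big(n^{-1/2}\sum_eG_e\,\Big|\,\mathcal O_2\Big)
=\IE[\Psi\mid\mathcal O_2],\qquad \IE\Psi=2z^T\Lambda_nz .
\end{equation}

\emph{Step 2: $\Var\Psi\to0$.}
We use two kinds of couplings. Either $\tilde U=U$, or $\tilde U$ is obtained by
resampling the input of one pair $f=\{i,j\}$. In the second case there are at
most $R_i+R_j$ exceptional pairs, by (D2). Put $l=\log^2n$. Let
$\mathcal E\in\mathcal O$ be the event that there are at most $l$ exceptional
pairs, that each actor has at most $l$ slots in the four replicas together, and
that each component in Lemma~\ref{lem:perc} has at most $l$ actors. By
Lemmas~\ref{lem:R} and \ref{lem:perc}, $\IP(\mathcal E^c)$ decays faster than
any power of $n$, uniformly in $f$. Since
$|\Psi|\le c(\xi^1(V_n)+\xi^2(V_n))^2$, the event $\mathcal E^c$ contributes
$O(n^{-4})$ to the second moments below.

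On $\mathcal E$, each cluster has at most $l^c$ pairs. Make two occupied pairs
adjacent if they intersect or lie in the same cluster. This graph has degrees
at most $l^c$. The $2$-cluster of a pair is determined by the flagged records on
its cluster. Hence, given $\mathcal O$, the difference
$\Psi_e(x^1,x^2)-\Psi_e(x^3,x^4)$ is determined by the flagged records within
distance $4$ of $e$. It is bounded by $l^c$ and shares coins with at most $l^c$
other such differences. If there is no exceptional pair within distance $5$ of
$e$, reversing all coins changes its sign. There are at most $2nl$ occupied
pairs. Put $\Psi'=\Psi(x^1,x^2)-\Psi(x^3,x^4)$. Using \eqref{eq:dep}, we obtain
on $\mathcal E$
\begin{equation}\label{eq:four}
\big|\IE[\Psi'\mid\mathcal O]\big|\le l^c/n,\qquad
\Var(\Psi'\mid\mathcal O)\le l^c/n .
\end{equation}

For $\tilde U=U$ this gives $\IE\Var(\Psi\mid U)=\frac12\IE\Psi'^2\to0$. Next
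let $\psi(U)=\IE[\Psi\mid U]$, which is a function of the independent inputs.
When the input of $f$ is resampled,
$\psi(U)-\psi(\tilde U)=\IE[\Psi'\mid U,\tilde U]$. This vanishes unless one of
the two inputs of $f$ has a slot, an event of probability at most
$2\omega_fT$. By the Efron--Stein inequality and \eqref{eq:four},
\[
\Var\psi(U)\le\sum_f\big(c\,\omega_f\,l^{2c}n^{-2}+O(n^{-4})\big)\to0 .
\]
Thus $\Var\Psi\to0$.

\emph{Step 3: from two replicas to one.}
It suffices to consider subsequences along which $\Lambda_n\to\Lambda$. Given
$\mathcal O_2$, the variable $n^{-1/2}\sum_eG_e$ is centered. By \eqref{eq:psi}
and Step 2, its conditional variance tends to $2z^T\Lambda z$ in probability.
By \eqref{eq:dep} and the bound on the clusters, its higher conditional
cumulants tend to zero in probability. So its conditional law tends to
$N(0,2z^T\Lambda z)$ in probability. The two replicas are independent given
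$U$, and therefore
\begin{equation}\label{eq:cf}
\big|\IE[e^{\mathrm iz^T(M-S)}\mid U]\big|^2
\overset{\IP}{\to}e^{-z^T\Lambda z}\qquad\text{for every }z .
\end{equation}
Let $\eta_n$ be the conditional law of $M-S$ given $U$. By
Lemma~\ref{lem:complete} and Jensen's inequality,
$\IE\int e^{R\|y\|}\eta_n(dy)$ is bounded for each $R$. So the random measures
$\eta_n$ are tight, and their means and Laplace transforms pass to limits. Let
$\eta$ be a limit in distribution along a subsequence. Almost surely $\eta$ is
centered and, by \eqref{eq:cf}, its convolution with its reflection is
$N(0,2\Lambda)$. Cram\'er's theorem states that two independent random vectors
with a normal sum are both normal. Hence $\eta=N(0,\Lambda)$ almost surely. This
proves the claim for each $h$, and convexity in $h$ makes the convergence
locally uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
By Lemma~\ref{lem:complete} and Proposition~\ref{prop:cclt}, each factor in
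\eqref{eq:prod} equals
\[
\exp\big(h^TS-\tfrac12h^T(\Gamma_n-\Lambda_n)h+o_P(1)\big),
\]
locally uniformly in $h$. Here $\Gamma_n-\Lambda_n=\Var S$. The variables $S$ of
the successive periods are martingale differences with sum $S_n$, so their
variances add up to $I_n$. This proves \eqref{eq:lan} and shows that $I_n$ is
bounded. Since $D_n=\Cov(F/\sqrt n,S_n)$, we have
$c_0\|v\|\le\|D_nv\|\le c(v^TI_nv)^{1/2}$, which is the lower bound.

Let $(S_\infty,I_\infty)$ be a limit point of $(S_n,I_n)$. The likelihood ratios
have mean one and are uniformly integrable. Hence
$\IE e^{h^TS_\infty}=e^{h^TI_\infty h/2}$ for all $h$, so
$S_\infty\sim N(0,I_\infty)$. By Theorem~\ref{thm:rate},
$\sqrt n(\hat\theta_n-\theta_0)$ is tight. Maximizing the quadratic in
\eqref{eq:lan} gives the expansion of $\hat\theta_n$ and the $\chi^2$ limit.

Finally, let $h_n$ be bounded. All our estimates depend on the true parameter
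only through $\kappa$, which is continuous in it. So \eqref{eq:lan} also holds
with $\theta_0+h_n/\sqrt n$ in place of $\theta_0$. The two sequences of laws
are mutually contiguous. Comparing the quadratic terms of the two expansions
gives $I_n(\theta_0+h_n/\sqrt n)-I_n\to0$. Hence $I_n(\hat\theta_n)-I_n\to0$ in
probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex1}}
Assumptions (A1) and (A2) hold with $W=3$ and $B=1$. Let $E_k$ be the number of
links between layers $k$ and $k+1$ at time $\tau$. It is binomial with $m^2$
trials and success probability $p_k=1-\exp(-\tau e^{\sigma_k\theta}/m)$. Let
$J_k$ be the number of these links that are later deleted. A link is deleted if
and only if its ends have no other ring link, both private links form, and the
deletion occurs in time. Thus
\[
\frac{\IE J_k}m\to u(\theta)\tau e^{\sigma_k\theta},\qquad
u(\theta)=(1-e^{-\tau})^3e^{-4\tau\cosh\theta}.
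\]
For the observable local statistic $F=\sum_k\sigma_k(E_k-J_k)$ we get
$g_n(\theta)\to\frac\tau2(1-u(\theta))\sinh\theta$. The limit has a strictly
positive derivative, and the derivatives converge uniformly by
Lemma~\ref{lem:local}. So (A3) holds, with $c_0$ independent of $\gamma$ and
$\theta_0$.

The variable $J_k$ is a local statistic, in the wider sense, of the system made
of four consecutive layers and their partners. By Lemma~\ref{lem:local} its
fourth central moment is $O(m^2)$. A union bound gives
$\max_k|J_k-\IE J_k|=o_P(m)$.

From now on we work under $\theta_0$, use the local parameter
$h=\sqrt{Km}(\theta-\theta_0)$, and put
\[
M=\frac1{\sqrt{Km}}\sum_k\sigma_k(E_k-m^2p_k),\qquad
I=\tau\cosh\theta_0,\qquad v=\frac{u(\theta_0)\tau}{\cosh\theta_0}\in(0,I).
\]
The binomial likelihood ratio of $Z(\tau)$ is $\exp(hM-Ih^2/2+o_P(1))$, and $M$
tends to $N(0,I)$ with bounded exponential moments. The later stages do not
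involve $\theta$. By the uniform integrability in Lemma~\ref{lem:complete}, the
likelihood ratio of $Y$ is
\begin{equation}\label{eq:exlr}
L_n(h)=\IE\big[e^{hM-Ih^2/2}\mid Y\big]+o_P(1),
\end{equation}
locally uniformly in $h$.

The deleted links form a perfect matching of an observed set, namely the ring
actors that have a private link and no ring link at time $T$. Any other perfect
matching of this set by ring pairs gives the same degrees at time $\tau$, and
the same conditional probability of $Y$ given $Z(\tau)$. The set has
$J_{k-1}+J_k$ members in layer $k$. So the numbers of links of such a matching
are $J_k+\sigma_ks$, for some $s\in\IZ$. The number of matchings with a given $s$
is $\prod_k(J_{k-1}+J_k)!/(J_k+\sigma_ks)!$. Consequently the conditional law of
$M$ given $Y$ puts mass
\[
q_s\ \propto\ \prod_k\frac{(p_k/(1-p_k))^{\sigma_ks}}{(J_k+\sigma_ks)!}
\]
on the point $M+s\sqrt{K/m}$. For each fixed $s$,
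\begin{equation}\label{eq:second}
\log\frac{q_{s+1}q_{s-1}}{q_s^2}
=-\sum_k\log\Big(1+\frac1{J_k+\sigma_ks}\Big)
\overset{\IP}{\to}-\frac{\gamma^2}v .
\end{equation}

Since $\IE\sum_sq_se^{R|s|}$ is bounded for each $R$, the pair $(M,(q_s))$ is
tight in $\IR\times\ell^1(\IZ)$. Take a limit along a subsequence and keep the
notation. By \eqref{eq:second}, $q_{s+1}q_{s-1}=e^{-\gamma^2/v}q_s^2$ for all
$s$. Hence all $q_s$ are positive, and $q_s\propto\exp(-(M+\gamma s-X)^2/2v)$
for some real random variable $X$. Completing the square in \eqref{eq:exlr}
shows that $L_n$ converges in distribution, locally uniformly, to
\begin{equation}\label{eq:theta}
L(h)=e^{hX-(I-v)h^2/2}\,\frac{\vartheta(M-X-vh)}{\vartheta(M-X)},\qquad
\vartheta(y)=\sum_{s\in\IZ}e^{-(y+\gamma s)^2/2v}.
\end{equation}
The function $\vartheta$ is positive and periodic. It is not constant, because
its Fourier coefficients do not vanish. So $\log L$ is not a quadratic
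polynomial, and \eqref{eq:lan} fails.

Suppose now that $\sqrt{Km}(\hat\theta_n-\theta_0)$ has a normal limit $\hat h$
along a subsequence. Passing to a further subsequence, we may assume joint
convergence, so that $\hat h$ maximizes $L$. By periodicity,
$|\hat h-X/(I-v)|\le\gamma/v$. Uniform integrability gives $\IE L(h)=1$, so
$\log\IE e^{hX}=(I-v)h^2/2+O(1)$ for all $h$. Therefore
\[
\log\IE e^{t\hat h}=\frac{t^2}{2(I-v)}+O(1+|t|).
\]
The variance of the normal variable $\hat h$ must then be $1/(I-v)$.

Assume that this happens for a sequence $\gamma\to\infty$. The corresponding
values of $\theta_0$ may be taken to converge in $\Theta$. The variable $M$ and a
draw from its conditional law are both $N(0,I)$, and they differ by a multiple
of $\gamma$. Hence $\IE(1-q_0)\le4I/\gamma^2\to0$. By the Cauchy--Schwarz
inequality, $L(h)-e^{hM-Ih^2/2}\to0$ in probability, locally uniformly. The
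variables $\hat h$ are tight, because the bound in Theorem~\ref{thm:rate} does
not depend on $\gamma$ or $\theta_0$. So $\hat h-M/I\to0$ in probability. This
is impossible for normal variables with variances $1/(I-v)$ and $1/I$, since
$v$ stays away from zero. \qed

\subsection{Proof of Theorem~\ref{thm:ex2}}
Assumptions (A1) and (A2) are clear. The numbers of links in the two groups of
added pairs give (A3). The likelihood is the product of a binomial factor from
the added pairs and a factor from the ring with its private pairs.

Write $\theta=\beta(\cos\alpha,\sin\alpha)^T$ and keep $\beta=\|\theta_0\|$
fixed. Actors are marked independently with probability $p=1-e^{-1}$, and their
phases are independent and uniform. Given the phases, marked actors $i,j$ in
consecutive layers link with probability $\chi(\varphi_j-\varphi_i-\alpha)$,
where $\chi(y)=1-\exp(-(d/m)e^{\beta\cos y})$. Adding $2\pi k/K$ to all phases
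in layer $k$, for every $k$, shows that the law of the ring data has period
$2\pi/K$ in $\alpha$.

Suppose that \eqref{eq:lan} holds. Along $\alpha=\alpha_0+h/K$, the
log-likelihood ratio of the ring is then a quadratic polynomial in $h$ up to a
locally uniform $o_P(1)$. It vanishes at $h=0$ and $h=\pm2\pi$, so it tends to
zero. By Scheff\'e's lemma and periodicity, the total variation distance between
the laws of the ring data under $\alpha$ and $\alpha_0$ tends to zero, uniformly
in $\alpha$. We contradict this by a second moment computation over paths, a
device used for group synchronization in \cite{AMMSS}.

Let $\chi_r$, $r\in\IZ$, be the Fourier coefficients of $\chi$. The function
$m\chi/d$ tends uniformly to $e^{\beta\cos y}$. The Fourier coefficients of this
limit are modified Bessel functions of $\beta$, which are positive and strictly
decreasing in $|r|$. With Parseval's identity we obtain absolute constants
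$c_1,c_2$ such that, for large $m$,
\[
\sum_{r\ne0}|\chi_r/\chi_1|^j\le c_1\quad(j\ge2),\qquad
\frac{\max\chi+\chi_0^2}{\chi_1^2}\le\frac{c_2m}d .
\]
Let $d\ge2c_2/p$. Averaging over all cycles with one actor $i_k$ in each layer,
put
\[
\Phi=m^{-K}\sum_{i_1,\dots,i_K}\ \prod_{k=1}^K
\frac{\Ind(i_k\text{ marked})\,(Z_{i_ki_{k+1}}(T)-\chi_0)}{p\chi_1}.
\]
Then $\IE_\alpha\Phi=\sum_{r\ne0}(\chi_r/\chi_1)^Ke^{-\mathrm irK\alpha}$. The
coefficient for $r=1$ equals one. Hence
$|\IE_\alpha\Phi-\IE_{\alpha_0}\Phi|\ge1$ for some $\alpha$.

To bound $\IE_\alpha\Phi^2$, take two independent uniform cycles. They coincide
in exactly the layers of a given set $O$ with probability at most $m^{-|O|}$.
The empty set contributes at most $c_1^2$, and the set of all layers at most
$2^{-K}$. Otherwise let $O$ consist of $j$ runs of consecutive layers, and
condition on the phases of the shared actors. Each shared actor gives a factor
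$1/p$. Each of the $|O|-j$ shared links gives at most $c_2m/d$. Each of the $2j$
unshared arcs has length at least $2$ and integrates to at most $c_1$ in
modulus. So $O$ contributes at most $(c_1^2/pm)^j\,2^{-(|O|-j)}$. Summing over
the starting points and lengths of the runs gives at most
$(2c_1^2K/pm)^j/j!$. As $K=m$, the second moment of $\Phi$ is bounded uniformly
in $m$ and $\alpha$.

A statistic with bounded second moments cannot have means that differ by at
least one under two laws whose total variation distance tends to zero. This is
the required contradiction. \qed

\end{document}
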